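# Kronecker–Brunovský Classification of Hyperbolic PIDE–ODE Systems with Distributed Interconnection and Closed Reachable Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a linear time-invariant hyperbolic PIDE–ODE system in one space dimension can be brought into Kronecker–Brunovský form by a bounded invertible state transformation and static feedback. The plant may have any number of transport lines and boundary inputs, arbitrary boundary coupling, Fredholm and interior-point terms, input delays, and local coupling between lines of different speeds. We prove that the form exists if and only if all reachable spaces are closed and one of them has finite codimension. It consists of an uncontrollable ODE and one delay line per input, each line carrying an integer index. These data are complete invariants. A nonnegative index counts integrators, but negative indices also occur. The criterion holds for every exactly controllable single-input plant, and for every plant with one input per line and equal transit times. It can fail for two inputs with unequal transit times. In a family of such plants, the jump locations of the coupling kernel are shown to be invariants.

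**Index Terms:** Backstepping–forwarding, canonical form, distributed interconnection, feedback invariants, hyperbolic PIDE–ODE system, input delay.

## I. Introduction

Transport equations coupled with ordinary differential equations (ODEs) describe pipelines, drill strings, reactors with recycle, and actuators with dead time. A standard way to control such a system is to map it to a target in which an ODE is driven by the boundary values of pure transport equations [2]. We call this target a *Dirichlet cascade*. The usual constructions require a strict-feedback structure, which distributed interconnections destroy.

Several designs go beyond strict feedback. Cao, Xu and Liu [1] reach a Dirichlet cascade from a scalar Volterra partial integro-differential equation (PIDE) with a distributed ODE interconnection and an input delay. They show that jumps in their kernels do not affect the target, and they leave open the case of an interior-point term [1, Remark 5]. Scalar Fredholm terms were treated under smallness or structural conditions in [3]. They were treated under exact controllability at the transit time in [4], where it is conjectured that the Fattorini–Hautus test suffices. With several speeds, Volterra backstepping leaves a triangular coupling in the target [5], as does the strict-feedback form of [6].

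The question behind these designs is which plants can be reduced by *any* bounded invertible transformation. For ODEs, Brunovský's classification [7] gives the answer. Hyperbolic controller forms were obtained for single-input systems in [8], and with boundary dynamics in [9]. The multi-input construction in [10] treats pure transport with a boundary ODE, and its generalized forms allow derivatives and predictions of the input. To our knowledge, neither an existence criterion nor a complete set of invariants has been available for general distributed interconnections.

This paper makes three contributions for the class of plants specified in Section II.

First, we prove that a Kronecker–Brunovský form exists exactly when all reachable spaces are closed and one has finite codimension, and we give complete invariants for these plants (Theorem 2). A plant is equivalent to a Dirichlet cascade exactly when, in addition, none of its indices is negative.

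Second, we verify the criterion without smallness or triangularity assumptions in two cases: exactly controllable single-input plants, and fully actuated plants with equal transit times (Theorem 3). Under the Hautus test, this gives the interior-point design left open in [1]. The statement conjectured in [4] is another special case.

Third, we show that kernel jumps can be an obstruction when there are two inputs with unequal transit times. For a family of such plants, the locations and relative amplitudes of the jumps on an explicit interval survive every equivalence (Theorem 4).

Several ingredients have precedents. The compactness in Lemma 1 is in the spirit of [11], and the kernel argument in Lemma 2 extends [4, Lemma 2.2]. The triangularization is a convolution version of [5], with the additional freedom noted in [6, Remark 2]. The link between feedback indices and factorization indices goes back to [12]. Lemma 3, which handles the boundary coupling, is a time-domain counterpart of almost periodic factorization [13] and uses a real-valued dimension as in [14].

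Section II formulates the problem, and Section III contains the main results. Section IV gives two examples, and Section V concludes. Two auxiliary lemmas are proved in the appendix.

**Notation.** Spaces are real and are complexified when needed. The proofs also apply to complex coefficients. We write $\partial=d/dx$ and $a_+=\max\{a,0\}$. The symbol $\delta_a$ is the Dirac mass at $a$, and $*$ is convolution. For $k>0$, the space $H^{-k}(0,\tau)=\partial^kL^2(0,\tau)$ is normed as $L^2(0,\tau)$ modulo polynomials of degree less than $k$. An *exponential polynomial* is a solution of $p(\partial)f=0$ for some polynomial $p\ne0$.

## II. Problem Formulation

Consider $N$ transport lines with transit times $\ell_j>0$. Let $E=\prod_{j=1}^NL^2(0,\ell_j)$ and $z=(X,u)\in\mathcal H=\mathbb R^n\times E$. The plant is

$$
(\dot X,u_t)=(0,u_x)+\mathcal Pz,\qquad u(\ell,t)=Ku(0,t)+\mathcal Ez(t)+B_0U(t), \tag{1}
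$$

$$
\mathcal Pz=\mathcal CX+\sum_{j=1}^N\int_{[0,\ell_j]}u_j(y)\,\mathcal M_j(dy)+(0,\mathcal Nu),
$$

where $u(\ell,t)=(u_j(\ell_j,t))_j$ and $U(t)\in\mathbb R^m$. The following assumption holds throughout.

**Assumption 1.** The matrix $B_0$ has rank $m\ge1$. The maps $\mathcal C:\mathbb R^n\to\mathcal H$ and $\mathcal E:\mathcal H\to\mathbb R^N$ are bounded, and each $\mathcal M_j$ is an $\mathcal H$-valued measure of finite variation. The operator $\mathcal N$ is a finite sum of terms, each of which adds $c(x)u_k(\theta(x))$ to one equation on a closed interval. On that interval, $c\in L^\infty$, $\theta\in C^1$, and $\theta'\notin\{0,1\}$.

**Remark 1.** Each line is written in its travel-time coordinate, so variable speeds and both directions of propagation are included. The measures cover all $L^2$ Fredholm kernels, distributed ODE couplings, and point terms. The condition $\theta'\neq1$ means that locally coupled lines have different signed speeds. An input delay is an additional piece of line. The plant of [1] has $N=m=1$, $K=0$, and $\ell_1=1/\lambda+D$.

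Define $\mathcal Az=(0,u')+\mathcal Pz$ on

$$
D(\mathcal A)=\{z:\ u_j\in H^1(0,\ell_j),\ \ u(\ell)-Ku(0)-\mathcal Ez\in\operatorname{Ran}B_0\}.
$$

Let $\Gamma z$ be the value of $U$ determined by the boundary condition. Since the input is left free in $D(\mathcal A)$, the operator $\mathcal A$ describes the plant up to feedback.

More generally, an *$m$-input system* is a closed densely defined operator $\mathcal A$ on a Hilbert space such that $s-\mathcal A$ is onto and has an $m$-dimensional kernel for all large real $s$. A *trajectory* is a $C^1$ solution of $\dot Z=\mathcal AZ$. The reachable space at time $t$ is

$$
R_t=\{\dot Z(t):\ Z\text{ is a trajectory on }[0,t],\ Z(0)=0\}. \tag{2}
$$

Lemma 1 shows that, for a plant, this is the usual set of states reachable with $L^2$ inputs. Exact controllability in time $t$ means $R_t=\mathcal H$.

A *morphism* between $m$-input systems is a bounded operator $T$ such that $TD(\mathcal A)\subset D(\tilde{\mathcal A})$ and $\tilde{\mathcal A}T=T\mathcal A$. An *equivalence* is a morphism whose inverse is a morphism. This is an operator form of the notion used in [15]. The equivalences constructed below will be realized by static feedback.

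For $U\in L^2(-\infty,0)^m$ with bounded support, let $LU$ be the state reached from rest at time zero. Let $L_t$ be the restriction of $L$ to $L^2(-t,0)^m$. The *principal part* of (1) is obtained by deleting $X$, $\mathcal P$ and $\mathcal E$. After identifying $(0,\ell_j)$ with $(-\ell_j,0)$, its input-to-state map is

$$
(L^0U)_j=(\Xi*U)_j\big|_{(-\ell_j,0)},\qquad 
\Xi=\sum_{k\ge0}(K\mathsf D)^{*k}B_0,\qquad \mathsf D=\operatorname{diag}(\delta_{\ell_j}). \tag{3}
$$

**Lemma 1.** *The plant (1) is well posed for inputs in $L^2_{\rm loc}$, and the following statements hold.*

*(a) $\mathcal A$ is an $m$-input system, and $\Gamma$ is continuous in the graph norm.*

*(b) If $U\in H^1(-\infty,0)^m$ has bounded support, then $LU\in D(\mathcal A)$, $\mathcal ALU=LU'$, and $\Gamma LU=U(0)$.*

*(c) $\|(L_t-L^0_t)U\|\le C_t\|U\|_{L^1}$, and $L_t-L^0_t$ is compact on $L^2$.*

*(d) $R_t=\operatorname{Ran}L_t$.*

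*Proof.* See the appendix. ∎

For $\tau>0$ and $\kappa\in\mathbb Z$, let $\Sigma(\tau,\kappa)$ be the system $\eta_t=\eta_x$ on $H^\kappa(0,\tau)$, with domain $H^{\kappa+1}(0,\tau)$. For every $s\in\mathbb C$, the operator $s-\partial$ is onto and its kernel is spanned by $e^{sx}$.

- If $\kappa\ge0$, put $\alpha=\partial^\kappa\eta$. The block is the delay line $\alpha_t=\alpha_x$ followed by $\kappa$ integrators, whose states are $\eta(0),\dots,\eta^{(\kappa-1)}(0)$.
- If $\kappa<0$, the block is a delay line modulo polynomials of degree less than $|\kappa|$. Let $\alpha$ be the $|\kappa|$-fold primitive of $\eta$ that is orthogonal to these polynomials.

In both cases the input is $V=\alpha(\tau)$. A *canonical form* is a decoupled system

$$
\Sigma(\tau_1,\kappa_1)\oplus\dots\oplus\Sigma(\tau_m,\kappa_m)\oplus(\dot\zeta=A_u\zeta),\qquad \zeta\in\mathbb R^d. \tag{4}
$$

The objective is to decide when (1) is equivalent to (4), and to determine the invariants.

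## III. Main Results

We first construct transformations that are invertible only up to finite-dimensional defects. We then remove the defects by an algebraic argument, which produces the indices $\kappa_i$.

### A. Distributed-to-Boundary Reduction

A *Fredholm morphism* is a morphism with finite-dimensional kernel and cokernel.

**Lemma 2.** *Let $T$ be a Fredholm morphism from $\mathcal A$ to $\tilde{\mathcal A}$, and let $q$ be the quotient map onto its cokernel.*

*(a) $\ker T$ is an $\mathcal A$-invariant subspace of $D(\mathcal A)$. If $Tz\in D(\tilde{\mathcal A})$, then $z\in D(\mathcal A)$. In particular, a bijective morphism is an equivalence.*

*(b) There is a matrix $A_u$ such that $q\tilde{\mathcal A}=A_uq$ on $D(\tilde{\mathcal A})$.*

*(c) $TR_t=\tilde R_t$. The space $R_t$ is closed if and only if $\tilde R_t$ is closed, and the same holds for finite codimension.*

*Proof.* Eigenvectors for distinct eigenvalues are independent, and $\ker T$ is finite-dimensional. We can therefore choose a large $s$ for which $T$ maps $\ker(s-\mathcal A)$ bijectively onto $\ker(s-\tilde{\mathcal A})$. Let $\tilde S$ be a bounded right inverse of $s-\tilde{\mathcal A}$. There is then a unique right inverse $S$ of $s-\mathcal A$ with $TS=\tilde ST$. The injective map $S$ preserves $\ker T$ and hence maps it onto itself. This proves the first assertion of (a).

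The map $\tilde S$ induces a map $\bar S$ on the cokernel. The space

$$
D(\tilde{\mathcal A})=\ker(s-\tilde{\mathcal A})\oplus\operatorname{Ran}\tilde S
$$

is dense, and $q$ annihilates its first summand. Thus $\bar S$ is onto, hence invertible, and (b) holds with $A_u=s-\bar S^{-1}$. If $Tz=k+\tilde Sh$ in this decomposition, then $\bar Sqh=0$, so $h\in\operatorname{Ran}T$. It follows that $Tz\in TD(\mathcal A)$, which completes (a).

Clearly $TR_t\subset\tilde R_t$. Let $\tilde Z$ be a trajectory starting at zero. By (b), $q\tilde Z=0$. Put $Y=T^+\tilde Z$, where $T^+$ is the Moore–Penrose inverse. By (a) and the closed graph theorem, $k=\dot Y-\mathcal AY$ is a continuous function with values in $\ker T$. Solve $\dot Y_1=\mathcal AY_1+k$, $Y_1(0)=0$, in $\ker T$. Then $Y-Y_1$ is a trajectory that is mapped to $\tilde Z$. Hence $TR_t=\tilde R_t$, which also gives the assertion on codimension.

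Fredholm operators map closed subspaces to closed subspaces. Conversely, if $\tilde R_t$ is closed, then so is $R_t+\ker T$. By (2), $R_t$ is the range of a bounded operator on a Banach space. It has finite codimension in $R_t+\ker T$ and is therefore closed. ∎

We next consider impulsive inputs that return the principal part to rest. A *loop of length $\tau$* is a finite, purely atomic, $\mathbb R^m$-valued measure $\mu$ on $[0,\tau]$ such that $(\Xi*\mu)_j$ vanishes on $(\tau-\ell_j,\infty)$ for every $j$. By (3), $L^0(\mu*w)$ then depends only on the restriction of $w$ to $(-\tau,0)$.

Loops $\mu_1,\dots,\mu_m$ of lengths $0<\tau_1\le\dots\le\tau_m$ form a *loop basis* if the vectors $\mu_i(\{0\})$ are independent and the map

$$
J^0w=L^0\Big(\sum_i\mu_i*w_i\Big) \tag{5}
$$

is an isomorphism from $\prod_iL^2(0,\tau_i)$ onto $E$. Here $w_i$ is translated to $(-\tau_i,0)$ and extended by zero.

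**Lemma 3.** *A loop basis with $\sum_i\tau_i=\sum_j\ell_j$ exists in each of the following cases.*

*(a) $m=N$. Up to order, one can take $\tau_i=\ell_i$ and $\mu_i=B_0^{-1}(e_i\delta_0-Ke_i\delta_{\ell_i})$.*

*(b) $m=1$, and some $R_t$ has finite codimension.*

*(c) Every $R_t$ is closed, and some $R_t$ has finite codimension.*

*Proof.* See the appendix. ∎

Consider the cascade with free inflows $w_i(\tau_i,t)$ given by

$$
\dot\xi=A\xi+Bw(0,t),\qquad w_t=w_x+G(x)w(0,t), \tag{6}
$$

where $\xi\in\mathbb R^\nu$ and $w_i,G_{ij}\in L^2(0,\tau_i)$. It is a Dirichlet cascade when $G=0$. A *gap* is an open interval between two consecutive distinct values of the $\tau_i$.

**Theorem 1.** *Suppose that the principal part has a loop basis. Then there is a surjective Fredholm morphism $\Phi$ from a cascade (6) onto the plant, where $G_{ij}=0$ unless $\tau_j<\tau_i$. Its index is $\nu-n$, and*

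$$
\Gamma\Phi(\xi,w)=\sum_i\int_{[0,\tau_i]}w_i(\tau_i-r)\,\mu_i(dr)+F_0(\xi,w) \tag{7}
$$

*with $F_0$ bounded. If $R_t$ is closed for at least one $t$ in each gap, then one can take $G=0$.*

*Proof.* **Step 1: reduction to boundary traces.** Define $J$ by (5) with $L$ in place of $L^0$. By Lemma 1(c), $J$ is Fredholm of index $-n$. We claim that there are $z_i\in\mathcal H$ such that, whenever all $w_i$ belong to $H^1$,

$$
\mathcal AJw=Jw'+\sum_iw_i(0)z_i,\qquad 
\Gamma Jw=\sum_i\int w_i(\tau_i-r)\,\mu_i(dr). \tag{8}
$$

Extend the translate of $w_i$ by a linear ramp from zero on $(-\tau_i-\varepsilon,-\tau_i)$, and call the extension $w_i^\varepsilon$. By Lemma 1(b), the state $y^\varepsilon=L(\sum_i\mu_i*w_i^\varepsilon)$ satisfies

$$
\mathcal Ay^\varepsilon=Jw'+\sum_iw_i(0)z_i^\varepsilon,\qquad 
z_i^\varepsilon=L\big(\mu_i*\varepsilon^{-1}\mathbf 1_{(-\tau_i-\varepsilon,-\tau_i)}\big),
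$$

and $\Gamma y^\varepsilon$ equals the last sum in (8). Since $\mu_i$ is a loop, $L^0$ annihilates the input that defines $z_i^\varepsilon$. That input is bounded in $L^1$, so $z_i^\varepsilon$ is bounded in $\mathcal H$ by Lemma 1(c). Take weak limits $z_i$ along a sequence $\varepsilon\to0$. Since $y^\varepsilon\to Jw$ and the graph of $\mathcal A$ is weakly closed, (8) follows.

Choose $\sigma:\mathbb R^\nu\to D(\mathcal A)$ such that $\Phi(\xi,w)=\sigma\xi+Jw$ is onto. Choose preimages under $\Phi$ of the $z_i$ and of the columns of $\mathcal A\sigma$. By (8), $\Phi$ is a morphism from a system

$$
\dot\xi=A\xi+Bw(0,t),\qquad w_t=w_x+C(x)\xi+G(x)w(0,t).
$$

It has index $\nu-n$ and satisfies (7). Each transformation below changes $w$ by a term that is bounded from the state space into the continuous functions, so (7) is preserved.

**Step 2: triangularization.** Solve $\gamma'=\gamma A+C$ with $\gamma(0)=0$. Replacing $w$ by $w+\gamma\xi$ removes $C$ and replaces $G$ by $G+\gamma B$.

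Next let $k$ be an $L^2_{\rm loc}$ matrix kernel on $[0,\infty)$ with $k_{ij}=0$ on $(0,(\tau_i-\tau_j)_+)$. The Volterra transformation $\tilde w=w+k*w$ is well defined and invertible, and it preserves $w(0)$. Since $(k*w)'=k*w'+kw(0)$, it is an equivalence that replaces $G$ by

$$
\tilde G=G+k*G-k,\qquad\text{that is,}\qquad \delta_0I-\tilde G=(\delta_0I+k)*(\delta_0I-G). \tag{9}
$$

Extend $G$ by zero and group together the indices with equal $\tau_i$. Every matrix in $\delta_0I+L^2_{\rm loc}$ has a convolution inverse of the same form. Block Gaussian elimination therefore gives $\delta_0I-G=\mathsf U*\mathsf L$ within this class, with $\mathsf U$ block upper triangular and $\mathsf L$ block unit lower triangular. The choice $\delta_0I+k=\mathsf U^{-1}$ gives the stated triangular structure.

**Step 3: use of closedness.** The projection $(\xi,w)\mapsto w$ is a Fredholm morphism. By Lemma 2(c), the reachable spaces of the $w$-subsystem are closed at the given times. In this step, $R_t$ and $L_t$ refer to that subsystem.

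Fix a row $i$ with $\tau_i>\tau_1$, and let $t$ be the given time in the gap just below $\tau_i$. Let $\pi$ restrict each $w_l$ to $(0,(\tau_l-t)_+)$. Every state in $\ker\pi$ is reached by pure transport, with $w(0,\cdot)=0$ on $(0,t)$. Thus $\ker\pi\subset R_t$, and $\pi R_t$ is closed. Since $\pi L_t^0=0$, the operator $\pi L_t$ is compact. Its range is closed, so it has finite rank. Its $i$th component is

$$
w_i(x,t)=\sum_l\int_0^tG_{il}(x+t-r)\,w_l(0,r)\,dr,\qquad 0<x<\tau_i-t. \tag{10}
$$

Treat the indices $j$ with $\tau_j<\tau_i$ in decreasing order. Suppose that $G_{il}$ is already an exponential polynomial on $(0,\tau_i)$ for every $l>j$. Use only the $j$th input. In (10), the terms with $l<j$ vanish and those with $l>j$ have finite rank. Moreover, $w_j(0,\cdot)$ is the input delayed by $\tau_j$. Consequently the operator

$$
\varphi\longmapsto\int_0^{t-\tau_j}G_{ij}(\cdot+r)\varphi(r)\,dr\ \in L^2(0,\tau_i-t)
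$$

has finite rank.

We now use Kronecker's classical argument. The range of this operator equals the image of $C_c^\infty(0,t-\tau_j)$, which is invariant under $\partial$. Some nonzero $p(\partial)$ therefore annihilates the range. The translated test functions cover $(0,\tau_i-\tau_j)$, so $G_{ij}$ coincides on that interval with an exponential polynomial $e$.

Apply (9) with the single nonzero entry $k_{ij}=G_{ij}-e$. This replaces $G_{ij}$ by $e$ on all of $(0,\tau_i)$. The only other entries that change are the $G_{il}$ with $\tau_l<\tau_j$. The induction thus continues, and we can make every entry of $G$ an exponential polynomial.

**Step 4: absorption into the ODE.** Write $G(x)=C_1e^{A_1x}B_1$. Consider the Dirichlet cascade

$$
v_t=v_x,\qquad \dot\xi=A\xi+By,\qquad \dot\xi_1=A_1\xi_1+B_1y,\qquad y=v(0,t)+C_1\xi_1.
$$

The map $(\xi,\xi_1,v)\mapsto(\xi,\ v+C_1e^{A_1x}\xi_1)$ is a surjective morphism onto (6), with index $\dim\xi_1$. Composing it with $\Phi$ completes the proof. ∎

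### B. Canonical Form and Complete Invariants

The next two lemmas describe quotients of canonical blocks and morphisms between them.

**Lemma 4.** *Let $\mathcal K$ be a finite-dimensional $\partial$-invariant subspace of the domain of $\bigoplus_i\Sigma(\tau_i,\nu)$, where $\nu\ge0$. There are integers $n_i\ge0$ with $\sum_in_i=\dim\mathcal K$ and a surjective morphism*

$$
P:\bigoplus_i\Sigma(\tau_i,\nu)\to\bigoplus_i\Sigma(\tau_i,\nu-n_i),\qquad \ker P=\mathcal K.
$$

*The transport state $\alpha$ of $P\eta$ equals $Q\partial^\nu\eta$ plus a term that is bounded into the continuous functions. Here $Q$ is a constant invertible matrix that couples only lines of equal length.*

*Proof.* The elements of $\mathcal K$ are vectors of exponential polynomials. Let $\mathfrak M$ be the module of polynomial rows $p$ with $p(\partial)\mathcal K=0$. It is the annihilator of $\mathcal K$ for the pairing $(p(\partial)\eta)(0)$, so its codimension is $\dim\mathcal K$.

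Order the monomials $s^ke_j$ lexicographically by $(-\tau_j,k,j)$. This is a well-order compatible with multiplication by $s$. For each $i$, choose a monic $p_i\in\mathfrak M$ with leading monomial $s^{n_i}e_i$ and $n_i$ minimal. Division shows that the monomials $s^ke_i$ with $k<n_i$ form a basis modulo $\mathfrak M$. Hence $\sum_in_i=\dim\mathcal K$.

By the choice of order, $p_{ij}=0$ if $\tau_j<\tau_i$. If $\tau_j=\tau_i$, then $\deg p_{ij}\le n_i$, and the coefficients of $s^{n_i}$ in these entries form a unit triangular matrix $Q$.

Let $\varepsilon$ be smaller than the length of every gap. The components of elements of $\mathcal K$ span a finite-dimensional translation-invariant space of entire functions. Choose $\phi\in C_c^\infty(0,\varepsilon)$ such that $\int\phi f=f(0)$ on this space. Define

$$
(P\eta)_i=\sum_{\tau_j=\tau_i}p_{ij}(\partial)\eta_j+\sum_{\tau_j>\tau_i}\int\phi(y)\,\big(p_{ij}(\partial)\eta_j\big)(\cdot+y)\,dy .
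$$

The second sum is smoothing. Thus $P$ is a morphism that annihilates $\mathcal K$ and has the stated transport state. It is a compact perturbation of $\operatorname{diag}(\partial^{n_i})Q$, so its index is $\sum_in_i$.

In the target, $s-\partial$ is onto for every complex $s$. The matrix given by Lemma 2(b) therefore has no eigenvalue, which means that the cokernel is zero. Hence $P$ is onto, and the index gives $\ker P=\mathcal K$. ∎

**Lemma 5.** *Suppose that there is a Fredholm morphism from $\bigoplus_{i=1}^m\Sigma(\tau_i,\kappa_i)$ to $\bigoplus_{i=1}^m\Sigma(\tau_i',\kappa_i')$. Then, after renumbering, $(\tau_i,\kappa_i)\ge(\tau_i',\kappa_i')$ in the lexicographic order for every $i$.*

*Proof.* The morphism maps $e^{sx}c$ to $e^{sx}M(s)c$, where $M$ is entire. Since its kernel is finite-dimensional, $\det M\not\equiv0$. Uniformly for $s\in\mathbb C$,

$$
\|e^{s\cdot}\|_{H^\kappa(0,\tau)}\asymp(1+|s|)^\kappa\|e^{s\cdot}\|_{L^2(0,\tau)} .
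$$

For $\kappa<0$, this holds because the normalized exponentials tend weakly to zero as $|s|\to\infty$, so their projections onto a fixed space of polynomials are negligible. It follows that

$$
|M_{ji}(s)|\le C(1+|s|)^{\kappa_i-\kappa_j'}\,\frac{\|e^{s\cdot}\|_{L^2(0,\tau_i)}}{\|e^{s\cdot}\|_{L^2(0,\tau_j')}} .
$$

If $(\tau_i,\kappa_i)<(\tau'_j,\kappa'_j)$, then $M_{ji}$ has polynomial growth and tends to zero along the positive real axis. By Liouville's theorem it vanishes. A nonzero term in the expansion of $\det M$ now supplies the renumbering. ∎

We can now state the main result.

**Theorem 2.** *Under Assumption 1, the following statements are equivalent.*

*(i) The plant (1) is equivalent to a canonical form (4).*

*(ii) $R_t$ is closed for every $t>0$ and has finite codimension for some $t$.*

*For such plants, the unordered list of pairs $(\tau_i,\kappa_i)$ and the similarity class of $A_u$ form a complete set of invariants. They satisfy*

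$$
\sum_{i=1}^m\tau_i=\sum_{j=1}^N\ell_j,\qquad d+\sum_{i=1}^m\kappa_i=n. \tag{11}
$$

*The equivalence can be realized by the static feedback*

$$
U(t)=\sum_i\int_{[0,\tau_i]}(Q^{-1}\alpha)_i(\tau_i-r,t)\,\mu_i(dr)+Fz(t), \tag{12}
$$

*where $(\mu_i)$ is a loop basis, $Q$ is as in Lemma 4, and $F$ is bounded.*

In (12), the atoms at $r=0$ contribute an invertible matrix times the new input $V$. The other atoms contribute point values of the state away from the inflow. If $m=N$ and $K=0$, the basis in Lemma 3(a) has no other atoms, so the feedback is bounded.

*Proof.* **Necessity.** Take $\nu\ge\max\{0,\kappa_1,\dots,\kappa_m\}$. Powers of $\partial$ give Fredholm morphisms from $\bigoplus_i\Sigma(\tau_i,\nu)$ both to (4) and to the pure delay lines $\bigoplus_i\Sigma(\tau_i,0)$. The latter satisfy (ii), so Lemma 2(c) gives (ii) for the plant.

**Sufficiency.** Lemma 3(c) and Theorem 1 give a Fredholm morphism $\Phi$ from a Dirichlet cascade (6) to the plant. Let $\chi(s)=\det(sI-A)$. The identity $(sI-A)\operatorname{adj}(sI-A)=\chi(s)I$ shows that

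$$
\eta\longmapsto(\xi,w)=\Big(\big(\operatorname{adj}(\partial I-A)B\eta\big)(0),\ \chi(\partial)\eta\Big)
$$

is a morphism from $\bigoplus_i\Sigma(\tau_i,\nu)$ to the cascade. It is Fredholm of index $m\nu-\nu$. Its composition $T_1$ with $\Phi$ has index $m\nu-n$.

By Lemma 2(a), Lemma 4 applies to $\mathcal K=\ker T_1$. We obtain $T_1=T_2P$, where $T_2$ is bounded and injective on $\bigoplus_i\Sigma(\tau_i,\kappa_i)$ and $\kappa_i=\nu-n_i$. Lemma 2(a), applied to $P$, shows that $T_2$ is a morphism. Its index is $\sum_i\kappa_i-n$, so its cokernel has dimension $d=n-\sum_i\kappa_i$. Together with Lemma 3, this proves (11).

Let $q$ and $A_u$ be given by Lemma 2(b) for $T_2$. Choose $\sigma:\mathbb R^d\to D(\mathcal A)$ with $q\sigma=I$. Then $\mathcal A\sigma-\sigma A_u=T_2b$ for some $b$. Solve the linear ODE

$$
\vartheta'-\vartheta A_u=-b,
$$

with the $i$th row of $\vartheta$ in $H^{\kappa_i+1}$. The map $\sigma_1=\sigma+T_2\vartheta$ satisfies $\mathcal A\sigma_1=\sigma_1A_u$. Hence $(\eta,\zeta)\mapsto T_2\eta+\sigma_1\zeta$ is an equivalence from (4) to the plant.

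By (7), $\Gamma T_1\eta$ equals $\sum_i\int(\partial^\nu\eta_i)(\tau_i-r)\,\mu_i(dr)$ plus a bounded functional. Compose with a bounded right inverse of $P$ and use the last assertion of Lemma 4. This gives (12), with $\Gamma\sigma_1\zeta$ included in $F$.

**Uniqueness.** In (4), the sum of the blocks $\Sigma(\tau_i,\kappa_i)$ is the closed span of the eigenspaces for large real $s$. Indeed, a functional that annihilates these exponentials annihilates all polynomials, by analyticity in $s$. An equivalence between canonical forms therefore preserves this sum and induces a similarity between the matrices $A_u$. Lemma 5, applied in both directions, shows that the two lists of pairs agree. Conversely, canonical forms with the same data are clearly equivalent. ∎

In two important cases, closedness needs little or no verification.

**Theorem 3.** *(a) If $m=1$ and some $R_t$ has finite codimension, then the plant has a canonical form. This applies whenever the plant or its principal part is exactly controllable in some time.*

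*(b) If $m=N$, then the plant has a canonical form if and only if $R_t$ is closed for one $t$ in each gap between the $\ell_j$. The $\tau_i$ are then the $\ell_j$. In particular, if all $\ell_j$ are equal, a canonical form exists for every choice of the couplings.*

*Proof.* The sufficiency proof of Theorem 2 used only a loop basis and closedness at one time in each gap. Lemma 3(a) and (b) supply the basis, and there is no gap when $m=1$. If the principal part is exactly controllable, some $R_t$ has finite codimension by Lemma 1(c). Necessity in (b) follows from Theorem 2. ∎

### C. Controller Design

**Corollary 1.** *A plant is equivalent to a Dirichlet cascade if and only if it has a canonical form with all $\kappa_i\ge0$. If $m=N$ and all transit times equal $\ell$, this holds if and only if $L_\ell$ is injective.*

*Proof.* A form with nonnegative indices is a Dirichlet cascade. Conversely, the proof of Theorem 2 gives every Dirichlet cascade a canonical form with the same lengths. Deleting the ODE from the cascade gives a Fredholm morphism from $\bigoplus_i\Sigma(\tau_i,\kappa_i)$ to $\bigoplus_i\Sigma(\tau_i,0)$. The matching in Lemma 5 must preserve lengths, because their sums agree. Hence $\kappa_i\ge0$.

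In the equal-time case, $L_\ell$ has index $-n$ by Lemma 1(c). The form (4) shows that $R_\ell$ has codimension $d+\sum_i(\kappa_i)_+$. By (11), $\dim\ker L_\ell=\sum_i(-\kappa_i)_+$. ∎

Suppose that all $\kappa_i\ge0$, and choose monic polynomials $p_i$ of degrees $\kappa_i$. Put $\beta_i=p_i(\partial)\eta_i$. Let $Z$ collect $\zeta$ and the values $\eta_i^{(k)}(0)$ for $k<\kappa_i$. This change of state is boundedly invertible. Insert the bounded feedback

$$
V_i=\big((\partial^{\kappa_i}-p_i(\partial))\eta_i\big)(\tau_i)
$$

into (12). The closed loop is then similar to the target system

$$
\dot Z=A_cZ+B_c\beta(0,t),\qquad \beta_t=\beta_x,\qquad \beta_i(\tau_i,t)=0. \tag{13}
$$

The matrix $A_c$ is block diagonal, with blocks $A_u$ and the companion matrices of the $p_i$. Since $\beta$ vanishes after time $\max_i\tau_i$, the closed loop is exponentially stable if and only if $A_c$ is Hurwitz.

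**Corollary 2.** *Let $m=1$ and $\tau=\sum_j\ell_j$. Suppose that some $R_t$ has finite codimension, which is automatic if $N=1$. The following statements are equivalent.*

*(i) The Hautus test holds: $s-\mathcal A$ is onto for every $s\in\mathbb C$.*

*(ii) $\dim\ker(s-\mathcal A)=1$ for every $s\in\mathbb C$.*

*(iii) The plant is exactly controllable in some time.*

*(iv) The plant is equivalent to $\Sigma(\tau,n)$.*

*In this case, static feedback produces the target (13) with any prescribed real monic characteristic polynomial of degree $n$.*

*Proof.* By Theorem 3(a), the plant is equivalent to $\Sigma(\tau,n-d)\oplus A_u$. Each of the four statements says that $d=0$. ∎

For $N=1$, $n=0$ and $K=0$, the Hautus test thus gives equivalence to pure transport through a bounded feedback. It therefore implies exact controllability and finite-time stabilization at the transit time for every $L^2$ Fredholm kernel. This is the statement conjectured after Theorem 1.2 of [4].

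### D. Kernel Discontinuities as Invariants

Let $0<a<b$ and $g\in L^2(0,b)$. Consider the plant $\mathcal A_g$ with two free inflows,

$$
\partial_tu_1=\partial_xu_1\ \text{ on }(0,a),\qquad 
\partial_tu_2=\partial_xu_2+g(x)u_1(0,t)\ \text{ on }(0,b). \tag{14}
$$

It is exactly controllable in time $b$, as one sees by choosing $U_1$ first and $U_2$ afterwards.

**Theorem 4.** *(a) The plant $\mathcal A_g$ has a canonical form if and only if $g$ is an exponential polynomial on $(0,b-a)$.*

*(b) If $\mathcal A_g$ and $\mathcal A_h$ are equivalent, then for some $c\ne0$ the function $g-ch$ coincides almost everywhere on $(0,b-a)$ with a continuous function.*

*In particular, the plants with $g=\mathbf 1_{(0,\theta)}$, $0<\theta<b-a$, are pairwise inequivalent.*

*Proof.* Necessity in (a) follows from Theorem 2 and Step 3 of the proof of Theorem 1. For sufficiency, use (9) to make $g$ an exponential polynomial on all of $(0,b)$. Then apply Step 4 and the construction in Theorem 2.

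For (b), put $\rho=b-a$ and $\hat g(s)=\int_0^be^{-sy}g(y)\,dy$. The elements of $\ker(s-\mathcal A_g)$ are

$$
u_1=c_1e^{sx},\qquad u_2=e^{sx}\Big(c_2-c_1\int_0^xe^{-sy}g(y)\,dy\Big).
$$

With $\mathbf c=(c_1,c_2)^\top$, their inflow values are $S_g(s)\mathbf c$, where

$$
S_g(s)=e^{sb}\begin{pmatrix}e^{-s\rho}&0\\-\hat g(s)&1\end{pmatrix}.
$$

Young's inequality and the triangular structure give

$$
(1+|\operatorname{Re}s|)^{1/2}\|u\|\asymp
\begin{cases}|\mathbf c|,&\operatorname{Re}s\le0,\\ |S_g(s)\mathbf c|,&\operatorname{Re}s\ge0.\end{cases}
$$

For the second estimate, the equations are integrated from the inflow ends.

An equivalence acts on $\mathbf c$ by an entire matrix $M(s)$. By these estimates, $M$ and $M^{-1}$ are bounded on the closed left half-plane, and $W=S_hMS_g^{-1}$ is bounded on the closed right half-plane. Multiplication gives

$$
\begin{aligned}
W_{11}-M_{11}&=M_{12}\hat g,\qquad W_{22}-M_{22}=-M_{12}\hat h,\\
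e^{-s\rho}W_{21}-M_{21}&=M_{22}\hat g-W_{11}\hat h.
\end{aligned} \tag{15}
$$

All three right-hand sides belong to $L^2(i\mathbb R)$. In each identity, the two terms on the left are transforms of tempered distributions supported in $[0,\infty)$ and $(-\infty,0]$, respectively. Each distribution is therefore an $L^2$ function plus a common distribution supported at zero. Boundedness of the transforms forces the latter to be a multiple of $\delta_0$.

Denote the three multiples by $c_{11}$, $c_{22}$ and $c_{21}$. The inverse transform of $e^{-s\rho}W_{21}$ is supported in $[\rho,\infty)$, so $c_{21}=0$. Consequently $\det M(s)\to c_{11}c_{22}$ as $s\to-\infty$. Since $M^{-1}$ is bounded there, $c_{11}c_{22}\ne0$.

The inverse transform of the left-hand side of the last identity in (15) vanishes on $(0,\rho)$. On this interval, $c_{22}g-c_{11}h$ therefore equals the inverse transform of

$$
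(W_{11}-c_{11})\hat h-(M_{22}-c_{22})\hat g .
$$

This expression is a sum of products of $L^2(i\mathbb R)$ functions. It lies in $L^1(i\mathbb R)$, so its inverse transform is continuous. ∎

**Remark 2.** Delaying $U_1$ by $b-a$ removes the obstruction. The two transit times then agree, and (9) eliminates $g$. Equalizing transport delays by a dynamic extension is also the idea behind [16].

**Remark 3.** The Fredholm transformation of [17] removes a triangular coupling from the *closed loop*, using the homogeneous boundary condition of the target. Theorem 4 concerns transformations that are valid for all inputs, so the two results are consistent.

## IV. Examples

**Example 1 (interior-point term).** The problem raised in [1, Remark 5] is

$$
\dot X=AX+\int_0^1\mathcal B(x)u\,dx,\qquad 
u_t=\lambda u_x+h(x)u(x_1,t)+\int_0^xf(x,y)u(y,t)\,dy,
$$

with $u(1,t)=U(t-D)$. Let $\varphi_s$ and $\psi_s$ solve the Volterra problems

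$$
\lambda\varphi_s'=s\varphi_s-\int_0^xf\varphi_s\,dy,\quad\varphi_s(0)=1,\qquad 
\lambda\psi_s'=s\psi_s-\int_0^xf\psi_s\,dy-h,\quad\psi_s(0)=0.
$$

Every element of $\ker(s-\mathcal A)$ has $u=u(0)\varphi_s+u(x_1)\psi_s$. Condition (ii) of Corollary 2 therefore reads

$$
\operatorname{rank}\begin{pmatrix}sI-A&-\int_0^1\mathcal B\varphi_s&-\int_0^1\mathcal B\psi_s\\0&\varphi_s(x_1)&\psi_s(x_1)-1\end{pmatrix}=n+1\qquad\text{for all }s\in\mathbb C .
$$

This condition does not involve $D$. When it holds, for every $D$ there is a bounded feedback of $X$, $u$ and the input history that produces (13), with $\tau=1/\lambda+D$ and prescribed poles.

**Example 2 (a negative index).** On $(0,1)$, with both inflows controlled, consider

$$
\partial_tu_1=\partial_xu_1,\qquad 
\partial_tu_2=\partial_xu_2+u_1(0,t)+\int_0^1(6-12y)\,u_2(y,t)\,dy .
$$

Define

$$
\eta_1(x)=\int_0^16y(1-y)\,u_2(y)\,dy+\int_0^xu_1(y)\,dy,\qquad \eta_2=\partial_xu_2 .
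$$

This map is an isomorphism onto $H^1\times H^{-1}$, and integration by parts gives $\eta_t=\eta_x$. The canonical form is therefore $\Sigma(1,1)\oplus\Sigma(1,-1)$.

The plant satisfies the Hautus test and is exactly controllable in every time $t>1$. It is not null controllable in time $1$, because $\eta_1(0,1)=\eta_1(1,0)$ for every input. By Corollary 1, it is not equivalent to any Dirichlet cascade.

## V. Conclusion

For the plants (1) under Assumption 1, a Kronecker–Brunovský form exists exactly when the reachable spaces are closed and eventually have finite codimension. The delay lengths, the integer indices and the uncontrollable matrix then classify the plant, and the signs of the indices decide whether it is equivalent to a Dirichlet cascade. Plants that fail the criterion are not classified here. Theorem 4 shows that their classification must account for the discontinuities of the coupling kernels.

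## VI. Appendix

### A. Proof of Lemma 1

Consider $\dot z=(0,u_x)+h$ with $u(\ell,t)=Ku(0,t)+v(t)$. The characteristic formulas and Minkowski's inequality give

$$
\sup_{r\le t}\|z(r)\|+\max_j\sup_y\|u_j(y,\cdot)\|_{L^2(0,t)}
\le C_t\big(\|z(0)\|+\|v\|_{L^2}+\|h\|_{L^1(0,t;\mathcal H)}\big). \tag{16}
$$

For $t\le1$, the quantity $\|\mathcal Pz\|_{L^1}+\|\mathcal Ez\|_{L^2}$ is at most $C\sqrt t$ times the left-hand side. Contraction on short intervals gives a unique solution of (1) with $z\in C([0,t];\mathcal H)$ and $u_j\in C([0,\ell_j];L^2(0,t))$. It also gives (16) for (1) with additional forcing terms $h$ and $v$.

(a) The bound $\|\mathcal Pz\|\le\varepsilon\|u'\|+C_\varepsilon\|z\|$ shows that the graph norm is equivalent to the $\mathbb R^n\times H^1$ norm. Thus $\mathcal A$ is closed and $\Gamma$ is continuous. The domain is dense because boundary values can be corrected in thin layers.

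Let $z$ solve $sz-(0,u')=h$ with $u(\ell)=v$, and put $\rho=s^{-1/4}\|h\|+|v|$. For large $s$, explicit integration gives

$$
\|u\|_\infty\le C\rho,\qquad \|z\|+|u(0)|\le Cs^{-1/4}\rho .
$$

Hence $(h,v)\mapsto(\mathcal Pz,\ Ku(0)+\mathcal Ez)$ is a contraction in the norm $\rho$. It follows that $(s-\mathcal A,\Gamma)$ is bijective from $D(\mathcal A)$ onto $\mathcal H\times\mathbb R^m$.

(b) By uniqueness, the solution with input $U$ is the time integral of the solution with input $U'$. It is therefore $C^1$ in $\mathcal H$, and $u$ is jointly continuous. Equation (1) then gives $u_x\in L^2$ and both identities.

(c) Let $z^0=(0,u^0)$ be the response of the principal part. Each $u_j^0$ is a finite linear combination of terms $U_i(t+x-\gamma)$. The measure terms in $\mathcal Pz^0$ therefore have $L^1(\mathcal H)$ norm at most $C\|U\|_{L^1}$. Young's inequality gives the same bound for $\|\mathcal Ez^0\|_{L^2}$.

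Let $z^1$ be the response of the principal part to the source $\mathcal Nu^0$. Its values are finite linear combinations of integrals of the form

$$
\int c(y)\,U_i\big(t'-y+\theta(y)\big)\,dy .
$$

Since $\theta'\ne1$, a change of variable gives $\sup|z^1|\le C\|U\|_{L^1}$. Thus $z-z^0-z^1$ solves (1) with zero input and with forcing terms bounded by $C\|U\|_{L^1}$ in the norms of (16). This proves the estimate. A bounded operator from $L^1(-t,0)$ to $\mathcal H$ has a bounded $\mathcal H$-valued kernel, so its restriction to $L^2$ is Hilbert–Schmidt.

(d) Applying (b) to a primitive of the input gives $\operatorname{Ran}L_t\subset R_t$. For the converse, (c) and the injectivity of $B_0$ show that $L_\varepsilon$ is bounded below for small $\varepsilon$. Every solution therefore satisfies

$$
\|U\|_{L^2(r-\varepsilon,r)}\le C\big(\|z(r)\|+\|z(r-\varepsilon)\|\big).
$$

Let $Z$ be a trajectory with $Z(0)=0$, extended by zero to negative times. Applying this inequality to its backward difference quotients shows that $\Gamma Z\in H^1$. By (b), $\dot Z(t)\in\operatorname{Ran}L_t$. ∎

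### B. Proof of Lemma 3

In case (a), $\Xi*\mu_i=e_i\delta_0$, so $J^0$ is the identity. The other cases need some preparation.

**An operator algebra.** Let $\mathsf T_\gamma f=f(\cdot-\gamma)$. Let $\mathfrak W$ be the Banach $*$-algebra of operators on $L^2(\mathbb R)$ of the form

$$
Y=\sum_\gamma\mathsf T_\gamma y_\gamma,\qquad\sum_\gamma\|y_\gamma\|_\infty<\infty,
$$

where each multiplier $y_\gamma$ is a uniform limit of step functions. We use the same symbol for matrices over $\mathfrak W$ and for their compressions to intervals. By (3), $L_t^0\in\mathfrak W$.

The function

$$
Y_\omega=e^{-i\omega x}Ye^{i\omega x}=\sum_\gamma e^{-i\omega\gamma}\,\mathsf T_\gamma y_\gamma
$$

is almost periodic in $\omega$. Taking Bohr coefficients shows that $Y$ determines $y_\gamma$, and that $\|y_\gamma\|_\infty\le\|Y\|$. We need four facts.

*(W1) If $Y\in\mathfrak W$ has closed range, then $Y^+\in\mathfrak W$.* We use the Bochner–Phillips theorem [18], [19]: if an absolutely convergent series $\sum_\gamma e^{i\omega\gamma}F_\gamma$ in a unital Banach algebra has inverses bounded uniformly in $\omega\in\mathbb R$, then the inverse is a series of the same kind. For invertible $Y$, apply it to $Y_\omega$. The coefficients of the inverse have the required form because $Y^{-1}$ lies in the $C^*$-closure of $\mathfrak W$. Thus $\mathfrak W$ is inverse-closed. The holomorphic functional calculus of $Y^*Y$ now gives (W1).

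*(W2) There is a real-valued dimension.* For operators on bounded intervals, put $\operatorname{Tr}Y=\int\operatorname{tr}y_0\,dx$. Direct calculation gives

$$
\operatorname{Tr}(YZ)=\operatorname{Tr}(ZY),\qquad \operatorname{Tr}(Y^*Y)=\sum_\gamma\int\operatorname{tr}(y_\gamma^*y_\gamma)\,dx .
$$

If the orthogonal projection onto a subspace lies in $\mathfrak W$, let $\operatorname{Dim}$ denote its trace. This dimension is monotone, vanishes only for the zero subspace, and equals $|I|$ for $L^2(I)$. If $Y$ has closed range, then $\operatorname{Tr}(Y^+Y)=\operatorname{Tr}(YY^+)$. Hence $\operatorname{Dim}\ker Y+\operatorname{Dim}\operatorname{Ran}Y$ equals the dimension of the domain.

*(W3) $\mathfrak W$ acts on finite atomic measures.* The rule $Y(c\delta_x)=\sum_\gamma y_\gamma(x-)\,c\,\delta_{x+\gamma}$ respects sums and products. The indicator of $(a,b)$ acts as restriction to $(a,b]$.

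*(W4) The spectrum of a self-adjoint $Y\in\mathfrak W$ is entirely essential.* Choose $\omega_k\to\infty$ with $Y_{\omega_k}\to Y$. If $f$ is an approximate eigenvector, then the functions $e^{i\omega_kx}f$ are approximate eigenvectors that tend weakly to zero.

Write $R_t^0=\operatorname{Ran}L_t^0$. By Lemma 1(c) and (W4), the spectrum of $L_t^{0*}L_t^0$ is contained in that of $L_t^*L_t$. Thus $R_t^0$ is closed whenever $R_t$ is closed. If $R_t$ has finite codimension, then $L_t^0L_t^{0*}$ is Fredholm on $E$ and hence invertible by (W4). In that case $R_t^0=E$.

**A range identity.** Suppose that $\mu_1,\dots,\mu_r$ are loops of lengths $\tau_1\le\dots\le\tau_r$ whose atoms at zero are independent. Let $\mathcal V$ be a complement of the span of these atoms in $\mathbb R^m$. For $t\ge\tau_r$, define

$$
\Lambda_t(w,f)=L^0\Big(\sum_{i\le r}\mu_i*w_i+f\Big),\qquad w_i\in L^2(-\tau_i,0),\quad f\in L^2(-t,0;\mathcal V).
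$$

If the $w_i$ range over $L^2(-t,0)$, the argument of $L^0$ ranges over all inputs on $(-t,0)$. Indeed, causal convolution by a finite measure with an invertible atom at zero is invertible on a bounded interval. The part of $w_i$ before $-\tau_i$ does not affect the state. Hence

$$
\operatorname{Ran}\Lambda_t=R_t^0. \tag{17}
$$

**Case (b).** Let $\tau=\sum_j\ell_j$, and let $\mu$ be the convolution determinant of $\delta_0I-K\mathsf D$. By Cramer's rule, $(\Xi*\mu)_j$ is supported in $[0,\tau-\ell_j]$. Thus $\mu$ is a loop, and its atom at zero is $1$. By (17), $J^0$ is onto $E$. Its domain and range both have dimension $\tau$, so it is injective by (W2).

**Case (c).** Put $\Delta(t)=\operatorname{Dim}R_t^0$. This function is nondecreasing and bounded by $\sum_j\ell_j$. By (17) and (W2), $\Lambda_t$ is injective if and only if equality holds in

$$
\Delta(t)\le\sum_{i\le r}\tau_i+(m-r)t. \tag{18}
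$$

We construct the loops inductively, maintaining equality at $t=\tau_r$. The induction starts with $r=0$ and $\tau_0=0$.

Let $r<m$. The set of $t\ge\tau_r$ for which $\Lambda_t$ is injective is an interval, and it is bounded because $\Delta$ is bounded. Let $\tau$ be its right endpoint. Since $\Delta$ is nondecreasing, equality in (18) persists at $\tau$, so $\Lambda_\tau$ is injective. For $r=0$, we have $\tau\ge\min_j\ell_j>0$ because $B_0$ is injective.

Let $\Pi=I-L_\tau^0(L_\tau^0)^+$, and let $Y=\sum_\gamma\mathsf T_\gamma y_\gamma$ be the restriction of $\Pi L^0$ to $L^2(-\tau-1,-\tau;\mathcal V)$. For each $\varepsilon\in(0,1)$, take a nonzero element of $\ker\Lambda_{\tau+\varepsilon}$. Its part $f$ on $(-\tau-\varepsilon,-\tau)$ is nonzero, since $\Lambda_\tau$ is injective, and it satisfies $Yf=0$. Writing $Y^*Y=\sum_\gamma\mathsf T_\gamma a_\gamma$, we obtain

$$
0=\|Yf\|^2\ge\langle a_0f,f\rangle-\sum_{0<|\gamma|<\varepsilon}\|a_\gamma\|_\infty\,\|f\|^2 .
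$$

The sum of the norms tends to zero with $\varepsilon$. The left limit of $a_0=\sum_\gamma y_\gamma^*y_\gamma$ at $-\tau$ therefore has a nonzero null vector $c\in\mathcal V$. In the action (W3), this means that $Y(c\delta_{-\tau})=0$. Consequently the measure

$$
\tilde\mu=c\delta_{-\tau}-(L_\tau^0)^+L^0(c\delta_{-\tau})
$$

satisfies $L^0\tilde\mu=0$. Its second term is carried by $(-\tau,0]$.

Thus each component $v_j$ of $v=\Xi*\tilde\mu$ vanishes on $(-\ell_j,0]$. The equation $v=K\mathsf D*v+B_0\tilde\mu$ then gives $v=0$ on $(0,\infty)$, by steps of length $\min_j\ell_j$. Hence $\mu_{r+1}=\tilde\mu*\delta_\tau$ is a loop of length $\tau_{r+1}=\tau$, and its atom $c$ at zero is independent of the previous atoms. At $t=\tau$, the right-hand side of (18) is unchanged when $r$ is replaced by $r+1$. This completes the induction step.

For $r=m$, the map $\Lambda_t=J^0$ is injective and does not depend on $t$. By (17), its range is $R_t^0$ for every large $t$, and hence is $E$. Finally, (W2) gives $\sum_i\tau_i=\sum_j\ell_j$. ∎
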